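# Two-dimensional residual minimization can slow down an iterative solver: lower bounds for TSTMR on symmetric problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-step two-dimensional minimum residual (TSTMR) method was designed to accelerate splitting iterations. We prove lower bounds for its individual runs in exact arithmetic. If the two preconditioned matrices are transposes of each other up to a scalar, then for every initial guess no half-step has a better convergence factor than the preceding one. For a single splitting whose preconditioned matrix is symmetric positive definite, the second search direction can be as harmful as the condition number permits. In every dimension $n\ge4$ there is an open set of such problems, with condition number below $\kappa$, on which the one-dimensional method reduces the residual by an arbitrarily small factor at every half-step, while the factors of TSTMR are arbitrarily close to $(\kappa-1)/(\kappa+1)$ from the fourth half-step on. For an explicit family of $4\times4$ matrices and every fixed initial residual without zero entries, TSTMR needs of order $\kappa$ times as many iterations as the one-dimensional method to reach a sufficiently small fixed tolerance. The examples come from an identification of the method with the Jacobi iteration for a Lanczos matrix.

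## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be nonsingular, and suppose that the system $Ax=b$ is to be solved by alternating between two splittings $A=\tilde M-\tilde N=\hat M-\hat N$, with $\tilde M$ and $\hat M$ nonsingular. Such an iteration can be improved by minimizing the residual norm along each correction. This is the one-dimensional technique applied by Yang, Cao and Wu [14] to the Hermitian and skew-Hermitian splitting. Beik, Benzi and Najafi-Kalyani [3] proposed the TSTMR method, which minimizes over a plane. The added direction is the difference between the current correction and the one produced by the same splitting an iteration earlier. We ask what this direction can achieve on a given problem.

Some notation is needed. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\operatorname{cond}(\cdot)$ for the spectral condition number, and $\mathcal F(\cdot)$ for the field of values. SPD stands for symmetric positive definite, and $[x;y]$ is the vector obtained by stacking $x$ on $y$. Half-steps are numbered by $j=0,1,\dots$, so that $r_{2k}$ is the residual after $k$ full iterations. We set
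$$
B_j=A\tilde M^{-1}\quad(j\text{ even}),\qquad B_j=A\hat M^{-1}\quad(j\text{ odd}),\qquad \rho_j=\frac{\|r_{j+1}\|}{\|r_j\|}.
$$
For an integer $m\ge1$, consider the iteration
$$
r_{j+1}\in r_j+B_j\mathcal U_j,\qquad r_{j+1}\perp B_j\mathcal U_j,\qquad 
\mathcal U_j=\operatorname{span}\{r_{j-2i}:0\le i<m,\ 2i\le j\}. \tag{1}
$$
For $m=1$ this is the one-dimensional method. For $m=2$ it is TSTMR, including the two one-dimensional half-steps with which that method starts. Larger values of $m$ retain more differences of the same kind.

It is proved in [3] that TSTMR converges, or has a lucky breakdown, when $0\notin\mathcal F(B_0)\cap\mathcal F(B_1)$. The evidence given there for acceleration is experimental. If $B_0=B_1$ is SPD with condition number at most $\kappa$, then $r_j\in\mathcal U_j$ and the Kantorovich inequality [11, Sect. 5.3] give, for every $m$,
$$
\rho_j\le\rho_{\rm K}:=\frac{\kappa-1}{\kappa+1}. \tag{2}
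$$

The closest earlier results concern methods without memory. Akaike [1] and Forsythe [7] found monotone quantities for steepest descent and its $s$-step version; the conjecture raised in [7] has recently been settled in [4]. Vecharynski and Langou [13] proved that the cycle convergence factors of restarted GMRES are nondecreasing for normal matrices. Baker, Jessup and Kolev [2] related these factors to the angle between alternate residuals for symmetric matrices. Faber, Liesen and Tichý [6] obtained monotonicity for iterations that alternate between a matrix and its transpose.

Embree [5] exhibited nonsymmetric systems on which GMRES(1) outperforms GMRES(2). For exact subspace searches with memory, Kuruzov, Dorofeev and Gasnikov [8] proved worst-case lower bounds by constructing nonquadratic convex functions. None of these results bounds a given run of (1) from below when $m\ge2$.

Our first results assume that
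$$
A\hat M^{-1}=c\,(A\tilde M^{-1})^T\quad\text{for some real }c\ne0. \tag{3}
$$
This includes a single splitting with a symmetric preconditioned matrix. Under (3), we show that $\rho_0\le\rho_1\le\cdots$ for every $m$ and every initial guess with $r_1\ne0$. If the convergence condition of [3] also holds, the condition numbers of the $2\times2$ systems solved by TSTMR tend to infinity.

Our main results concern a single splitting with an SPD preconditioned matrix. We construct open sets of problems on which all factors of the one-dimensional method are close to $0$, while $\rho_j$ is close to $\rho_{\rm K}$ for all $m\ge2$ and $j\ge3$. Both the value $\rho_{\rm K}$ and the index $3$ are best possible. We also show that increasing $m$ drives the asymptotic factor to $\rho_{\rm K}$ on large problems whose limiting spectral density is positive on $[1,\kappa]$.

Exact arithmetic is assumed throughout. The splittings tested in [3] do not satisfy (3) in general, so our results do not conflict with those experiments. They show that the convergence theorem of [3] cannot be strengthened to a guarantee of acceleration, even for SPD matrices.

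Sect. 2 establishes the monotonicity of the convergence factors. In Sect. 3 we relate (1) to a Jacobi iteration and study large $m$. The comparison with the one-dimensional method is carried out in Sect. 4, and Sect. 5 contains concluding remarks.

## 2. Monotonicity of the convergence factors

We say that (1) *breaks down* at half-step $j$ if the vectors spanning $\mathcal U_j$ are linearly dependent. The residuals are uniquely defined by (1) in any case, and our lower bounds refer to these residuals. At a breakdown, the method of [3] recovers the solution by a separate extrapolation. Proposition 3.3 below shows that this event is exceptional for SPD matrices with at least four distinct eigenvalues.

We begin with an identity that holds for arbitrary splittings. Put $\mathcal U_{-1}=\{0\}$. Since $\mathcal U_j\subseteq\operatorname{span}\{r_j\}+\mathcal U_{j-2}$ for $j\ge1$, we can write
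$$
r_{j+1}=r_j-B_j(a_jr_j+z_j),\qquad a_j\in\mathbb R,\quad z_j\in\mathcal U_{j-2}. \tag{4}
$$

**Proposition 2.1.** *For every $m\ge1$, $j\ge1$ and $c\in\mathbb R$,*
$$
\langle r_{j+1},r_{j-1}\rangle=\|r_j\|^2-a_j\big\langle (B_j-cB_{j-1}^T)r_j,\,r_{j-1}\big\rangle .
$$

*Proof.* Both $r_j-r_{j-1}$ and $B_{j-1}r_{j-1}$ lie in $B_{j-1}\mathcal U_{j-1}$, which is orthogonal to $r_j$. Hence
$$
\langle r_j,r_{j-1}\rangle=\|r_j\|^2,\qquad \langle B_{j-1}^Tr_j,r_{j-1}\rangle=0 .
$$
For $j\ge2$ we have $B_j=B_{j-2}$, so $B_jz_j\in B_{j-2}\mathcal U_{j-2}$ is orthogonal to $r_{j-1}$. For $j=1$ we have $z_j=0$. The claim follows by taking the inner product of (4) with $r_{j-1}$. ∎

The stored directions make no contribution to this inner product, and this has the following consequence.

**Theorem 2.2.** *Assume (3), and let $m\ge1$ and $r_1\ne0$. Then all residuals are nonzero, and*
$$
\cos\angle(r_{j+1},r_{j-1})=\frac{\rho_{j-1}}{\rho_j}\qquad(j\ge1). \tag{5}
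$$
*In particular $\rho_0\le\rho_1\le\rho_2\le\cdots$, and*
$$
\|r_j\|\ge\left(1-\frac{\langle r_0,B_0r_0\rangle^2}{\|r_0\|^2\|B_0r_0\|^2}\right)^{j/2}\|r_0\|\qquad(j\ge0). \tag{6}
$$

*Proof.* By (3), $B_j$ is a multiple of $B_{j-1}^T$ for every $j\ge1$. Proposition 2.1 therefore gives $\langle r_{j+1},r_{j-1}\rangle=\|r_j\|^2$. By induction no residual vanishes, and division by $\|r_{j+1}\|\|r_{j-1}\|$ yields (5). A cosine is at most one, so the factors are nondecreasing. The expression in parentheses in (6) equals $\rho_0^2$. ∎

For $m=1$ this argument is known [2, 6, 13]. The point here is that the memory used in (1) does not remove the obstruction.

At half-step $j\ge2$, TSTMR solves a linear system whose matrix $W_j$ is the Gram matrix of $B_jr_j$ and $B_j(r_j-r_{j-2})$. No severely ill-conditioned $W_j$ was observed in the experiments of [3]. Under (3), ill-conditioning eventually occurs on every run. We set $1/\operatorname{cond}(W_j)=0$ if $W_j$ is singular.

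**Theorem 2.3.** *Assume (3) and $0\notin\mathcal F(B_0)$, and let $m=2$ and $r_1\ne0$. Then $\rho_*=\lim_j\rho_j<1$, and*
$$
\sum_{j\ge2}\frac1{\operatorname{cond}(W_j)}\le\frac{2\operatorname{cond}(B_0)^2}{(1-\rho_*^2)^2}\,\ln\frac{\rho_*}{\rho_0}.
$$
*Hence $\operatorname{cond}(W_j)\to\infty$. The same holds after any rescaling of the two search directions.*

*Proof.* Let $\xi>0$ be the distance from $0$ to $\mathcal F(B_0)$. Minimization along $B_jr_j$ alone gives $\rho_j^2\le1-\xi^2/\|B_0\|^2$ for both parities of $j$. Thus $\rho_*<1$.

The Gram matrix $W$ of two nonzero vectors $x,y$ has determinant $\|x\|^2\|y\|^2\sin^2\angle(x,y)$, and its largest eigenvalue is at least $\|x\|\|y\|$. Hence $1/\operatorname{cond}(W)\le\sin^2\angle(x,y)$. Multiplying both vectors by $B_j$ increases the sine by at most the factor $\operatorname{cond}(B_j)=\operatorname{cond}(B_0)$. Furthermore,
$$
\sin\angle(r_j,r_j-r_{j-2})=\frac{\|r_{j-2}\|}{\|r_j-r_{j-2}\|}\sin\angle(r_j,r_{j-2})\le\frac{\sin\angle(r_j,r_{j-2})}{1-\rho_*^2}.
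$$
By (5),
$$
\sin^2\angle(r_j,r_{j-2})=1-\frac{\rho_{j-2}^2}{\rho_{j-1}^2}\le2\ln\frac{\rho_{j-1}}{\rho_{j-2}},
$$
and the sum over $j$ telescopes. ∎

**Remark 2.4.** Proposition 2.1 and Theorem 2.2 hold for residual minimization in any inner product, with adjoints in place of transposes. This covers a symmetric $A$ with one SPD preconditioner $M$ and the inner product $x^TM^{-1}y$. It also covers an SPD matrix $A$ with $\hat M=\tilde M^T$, as in symmetric Gauss–Seidel, and the inner product $x^TA^{-1}y$.

The bound (6) is already effective for a standard model problem.

**Example 2.5.** On the grid of width $h$ in the unit square, with zero boundary values, let
$$
(Au)(x)=h^{-2}\sum_{y\sim x}a_{xy}\,(u(x)-u(y)).
$$
The edge coefficients $a_{xy}=a_{yx}$ are independent, with a fixed common distribution that has compact support in $(0,\infty)$ and variance $s^2>0$. Let $b$ be the restriction to the grid of a function $f\in C^1([0,1]^2)$, $f\not\equiv0$, that vanishes on the boundary. Take $\tilde M=\hat M=I$ and the zero initial guess. We claim that, for a constant $C$ and with probability $1-O(h^2)$,
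$$
\|r_j\|\ge(1-Ch^2)^j\|b\|\qquad\text{for all } j \text{ and all } m.
$$

The sum of $(f(x)-f(y))^2$ over all edges tends to $\int|\nabla f|^2>0$. Hence, for small $h$ and some $c_1>0$,
$$
\|b\|^2\ge c_1h^{-2},\qquad\langle b,Ab\rangle=O(h^{-2}),\qquad 
\mathbb E\|Ab\|^2\ge s^2h^{-4}\sum_x\sum_{y\sim x}(f(x)-f(y))^2\ge c_1h^{-4}.
$$
Each of the $O(h^{-2})$ terms $(Ab)(x)^2$ is $O(h^{-2})$, and it is independent of all but at most four of the others. So $\|Ab\|^2$ has variance $O(h^{-6})$. By Chebyshev's inequality, $\|Ab\|^2\ge c_1h^{-4}/2$ with probability $1-O(h^2)$. Now (6) proves the claim.

Thus TSTMR needs at least of order $h^{-2}$ iterations for the first digit, whereas $O(h^{-1})$ steps of the conjugate residual method suffice.

## 3. Reduction to a Jacobi iteration

From now on we assume that $\tilde M=\hat M$ and that $B=A\tilde M^{-1}$ is SPD. For example, one may take $A=B$ and $\tilde M=\hat M=I$. Condition (3) then holds.

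### 3.1. Problem reformulation

Let $\lambda_1<\dots<\lambda_d$ be the eigenvalues of $B$ in whose eigenspaces $r_0$ has a nonzero component, and let $\nu_i>0$ be the squared norms of these components. We assume $d\ge2$, which is equivalent to $r_1\ne0$.

The Lanczos process in the inner product $x^TBy$ produces $Q\in\mathbb R^{n\times d}$ and an SPD tridiagonal matrix $T$ with positive off-diagonal entries such that
$$
Q^TBQ=I,\qquad BQ=QT,\qquad r_0=\gamma Qe_0,\quad\gamma>0 .
$$
Rows and columns of $T$ are numbered from $0$. The matrix $T$ contains the recurrence coefficients of the polynomials orthogonal with respect to the weights $\lambda_i\nu_i$ at the nodes $\lambda_i$. Let $D$ be the diagonal part of $T$, and set
$$
G=I-TD^{-1},\qquad J=D^{-1/2}GD^{1/2}=I-D^{-1/2}TD^{-1/2},\qquad y_j=\gamma G^je_0 .
$$
The vectors $y_j$ are the residuals of the classical Jacobi iteration for $Tx=\gamma e_0$, started at zero.

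The symmetric matrix $J$ is tridiagonal with zero diagonal, so it is similar to $-J$. Since $I-J$ is SPD, we have $\|J\|<1$. Also $Q^TQ=T^{-1}$, and $J$ exchanges even and odd coordinates. Therefore, if $z$ and $z'$ are both supported on even indices or both on odd indices,
$$
\langle QD^{1/2}z,QD^{1/2}z'\rangle=z^T(I-J)^{-1}z'=z^T(I-J^2)^{-1}z' . \tag{7}
$$

**Theorem 3.1.** *The residuals of (1) satisfy $r_j=Qy_j$ for $0\le j\le\min\{2m,d\}$. If $d=2m$, this holds for all $j\ge0$ and no breakdown occurs.*

*Proof.* Let $\mathcal E_j$ be spanned by the $e_i$ with $i\le j$, $i<d$ and $i\equiv j\pmod 2$. The matrix $G$ is tridiagonal, with zero diagonal and nonzero entries on both adjacent diagonals. Hence $y_j\in\mathcal E_j$, and for $j<d$ the $j$th entry of $y_j$ is nonzero. It follows that
$$
\{y_{j-2i}:0\le i<m,\ 2i\le j\}\quad\text{is a basis of }\mathcal E_j \tag{8}
$$
whenever $j<\min\{2m,d\}$.

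If $d=2m$, then $G$ is invertible, because $\det G=\pm\prod_{i<m}G_{2i,2i+1}G_{2i+1,2i}$. For $j\ge2m-2$, the vectors in (8) are the images under $G^{j-2m+2}$ of a basis of $\mathcal E_{2m-2}$, and $\dim\mathcal E_j=m$. So in this case (8) holds for all $j$.

Suppose now that $r_i=Qy_i$ for $i\le j$ and that (8) holds. Then $\mathcal U_j=Q\mathcal E_j$, and there is no breakdown at half-step $j$. Since $D^{-1}y_j\in\mathcal E_j$,
$$
Qy_{j+1}=r_j-BQD^{-1}y_j\in r_j+B\,\mathcal U_j .
$$
For $z\in\mathcal E_j$ we have $\langle Qy_{j+1},BQz\rangle=y_{j+1}^Tz=0$, because the supports have opposite parity. Thus $Qy_{j+1}$ satisfies both conditions in (1), which completes the induction. ∎

For $d>2m$ the theorem describes only the first $2m$ half-steps. Theorem 2.2 turns this finite information into a bound for the entire run. Put
$$
\eta_i=\|J^ie_0\|^2,\qquad g_i=J_{i-1,i}^2=\frac{T_{i-1,i}^2}{T_{i-1,i-1}T_{ii}} .
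$$

**Proposition 3.2.** *If $i<\min\{2m,d\}$, then $\rho_j^2\ge\eta_{i+1}/\eta_i$ for all $j\ge i$. In particular, if $m\ge2$ and $d\ge4$, then*
$$
\rho_j^2\ge\frac{g_2g_3^2}{(g_1+g_2)^2+g_2g_3}\qquad(j\ge3). \tag{9}
$$

*Proof.* We have $\eta_1>0$ and $\eta_l=\langle J^{l-1}e_0,J^{l+1}e_0\rangle\le(\eta_{l-1}\eta_{l+1})^{1/2}$. So the ratios $\eta_{l+1}/\eta_l$ are positive and nondecreasing. By (7),
$$
\|Qy_i\|^2=\frac{\gamma^2}{T_{00}}\sum_{l\ge i}\eta_l .
$$
Theorem 3.1 now gives $\rho_i^2=\sum_{l\ge i}\eta_{l+1}\big/\sum_{l\ge i}\eta_l\ge\eta_{i+1}/\eta_i$, and Theorem 2.2 extends this to $j\ge i$.

For $i=3$, direct multiplication gives
$$
\eta_3=g_1\big((g_1+g_2)^2+g_2g_3\big),\qquad \eta_4\ge(e_2^TJ^4e_0)^2=g_1g_2(g_1+g_2+g_3)^2,
$$
which implies (9). ∎

**Proposition 3.3.** *If $B$ has at least $2m$ distinct eigenvalues, the initial residuals for which (1) breaks down form a set of Lebesgue measure zero.*

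*Proof.* Choose an initial residual $r_0^*$ with $d=2m$. By Theorem 3.1 it never leads to a breakdown. As long as no earlier breakdown has occurred, the Gram determinant of the vectors spanning $B\,\mathcal U_j$ is given by a fixed rational function of $r_0$. This function is defined and nonzero at $r_0^*$, so it vanishes only on a null set. The union of these sets over $j$ is null. ∎

### 3.2. Effect of enlarging the search space

One might hope to improve TSTMR by storing more differences. On large problems with a positive spectral density, this forces the worst asymptotic factor allowed by (2).

We use Rakhmanov's theorem [10] in the following form. Suppose that a finite positive measure on $[1,\kappa]$ has an absolutely continuous part whose density is positive almost everywhere. Then the diagonal and off-diagonal recurrence coefficients of its orthonormal polynomials tend to $(\kappa+1)/2$ and $(\kappa-1)/4$, respectively.

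**Theorem 3.4.** *Let $\kappa>1$, and consider a sequence of problems $(B,r_0)$, indexed by $n$, with spectra in $[1,\kappa]$. Assume that the measures $\|r_0\|^{-2}\sum_i\nu_i\delta_{\lambda_i}$ converge weakly to a measure $\nu$ whose absolutely continuous part has a positive density almost everywhere on $[1,\kappa]$. Then for every $\varepsilon>0$ there are $m_0$ and $n_0$ such that*
$$
\rho_{\rm K}-\varepsilon\le\rho_j\le\rho_{\rm K}\qquad\text{for all } n\ge n_0,\ m\ge m_0,\ j\ge2m_0-1 .
$$

*Proof.* We may assume $\varepsilon<\rho_{\rm K}$. Form the infinite matrix $J^\infty$ and the numbers $\eta_i^\infty$ from the recurrence coefficients of $\lambda\,d\nu(\lambda)$. By Rakhmanov's theorem, the entries adjacent to the diagonal of $J^\infty$ tend to $-\rho_{\rm K}/2$. Testing on long constant blocks of coordinates shows that $\|J^\infty\|\ge\rho_{\rm K}$.

The vector $e_0$ is cyclic for $J^\infty$, so the support of its spectral measure is the whole spectrum. Hence $(\eta_i^\infty)^{1/i}\to\|J^\infty\|^2$, and the nondecreasing ratios $\eta^\infty_{i+1}/\eta^\infty_i$ have the same limit. Fix $i=2m_0-1$ such that this ratio exceeds $(\rho_{\rm K}-\varepsilon)^2$.

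All moments converge as $n\to\infty$, and all Hankel matrices of $\lambda\,d\nu(\lambda)$ are positive definite. Therefore $d\to\infty$ and each fixed entry of $T$ converges. Since $\eta_i$ and $\eta_{i+1}$ involve finitely many entries, $\eta_{i+1}/\eta_i>(\rho_{\rm K}-\varepsilon)^2$ for large $n$. The result follows from Proposition 3.2 and (2). ∎

## 4. Comparison with the one-dimensional method

We keep the assumptions and notation of Sect. 3. We first prepare two tools and then treat two families of problems.

### 4.1. Preliminary results

The entries of $T$ will be computed from Heine's formulas [12, Sects. 2.2 and 3.2]. For $S\subseteq\{1,\dots,d\}$, let
$$
w_S=\prod_{i\in S}\lambda_i\nu_i\prod_{\substack{i,l\in S\\ i<l}}(\lambda_i-\lambda_l)^2,\qquad\Delta_k=\sum_{|S|=k}w_S,\qquad \Delta_0=1 .
$$
If $\pi_k$ is the characteristic polynomial of the leading $k\times k$ block of $T$, then
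$$
\pi_k(z)=\frac1{\Delta_k}\sum_{|S|=k}w_S\prod_{i\in S}(z-\lambda_i),\qquad T_{k-1,k}^2=\frac{\Delta_{k-1}\Delta_{k+1}}{\Delta_k^2}. \tag{10}
$$
In particular, the trace of that block is the mean of $\sum_{i\in S}\lambda_i$ with weights $w_S$.

We also need an upper bound for the one-dimensional method that holds at all half-steps. We use Akaike's description of the iteration by probability measures [1]; see also [9]. Let $\omega_j$ be the probability measure on $\{\lambda_1,\dots,\lambda_d\}$ whose mass at $\lambda_i$ is proportional to $\lambda_i$ times the squared norm of the corresponding component of $r_j$. Denote its mean by $\mu_j$ and its variance by $V_j$, so that $V_0=T_{01}^2$. Put
$$
\Phi_j=\omega_j(\lambda_1)\,\omega_j(\lambda_d),\qquad H=\max_i(\lambda_i-\lambda_1)(\lambda_d-\lambda_i),\qquad
\bar V=\begin{cases}V_0,&V_0\ge H,\\ H+H^2/V_0,&V_0<H.\end{cases}
$$
Akaike showed that $V_j$ is nondecreasing. The next proposition limits its total growth.

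**Proposition 4.1.** *For $m=1$ and all $j\ge0$,*
$$
\frac{\rho_j^2}{1-\rho_j^2}\le\frac{V_j+H}{\lambda_1\lambda_d},\qquad 
V_j\le\bar V+\frac H2\log_2\frac{\Phi_j}{\Phi_0},\qquad 
\Phi_0\le\Phi_j\le\min\left\{1,\frac{V_j}{(\lambda_d-\lambda_1)^2}\right\}.
$$

*Proof.* We have $r_{j+1}=(I-B/\mu_j)r_j$, and hence $d\omega_{j+1}=(\lambda-\mu_j)^2\,d\omega_j/V_j$. By induction both end nodes keep positive mass. Set
$$
h_j=\int(\lambda-\lambda_1)(\lambda_d-\lambda)\,d\omega_j\in[0,H],\qquad\tau_j=h_j/V_j .
$$
Then $(\mu_j-\lambda_1)(\lambda_d-\mu_j)=V_j+h_j$. Bounding $1/\lambda$ by its chord on $[\lambda_1,\lambda_d]$, we obtain
$$
\frac1{1-\rho_j^2}=\mu_j\int\frac{d\omega_j}{\lambda}\le\frac{\mu_j(\lambda_1+\lambda_d-\mu_j)}{\lambda_1\lambda_d}=1+\frac{V_j+h_j}{\lambda_1\lambda_d}.
$$
This proves the first claim. The same identity gives $\Phi_{j+1}=(1+\tau_j)^2\Phi_j$. Together with $V_j=\sum_{i<l}\omega_j(\lambda_i)\omega_j(\lambda_l)(\lambda_i-\lambda_l)^2$, this proves the third claim.

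The polynomial $(\lambda-\mu_j)(\lambda-\mu_{j+1})-V_j$ is orthogonal to $1$ and to $\lambda-\mu_j$ in $L^2(\omega_j)$, and its squared norm is $V_j(V_{j+1}-V_j)$. It therefore has the least norm among monic quadratics. Comparison with $(\lambda-\lambda_1)(\lambda-\lambda_d)$, whose squared norm is at most $Hh_j$, yields
$$
0\le V_{j+1}-V_j\le H\tau_j\le H^2/V_j .
$$
If $V_j<H$, then $V_0<H$ and $V_{j+1}\le\bar V$. If $V_j\ge H$, then $\tau_j\le1$, so
$$
V_{j+1}-V_j\le H\log_2(1+\tau_j)=\frac H2\log_2\frac{\Phi_{j+1}}{\Phi_j}.
$$
The second claim follows by induction. ∎

### 4.2. Two clusters of eigenvalues

Fix $\kappa>1$. Let $X$ and $Y$ be SPD matrices of any orders, and let $u$ and $v$ be nonzero vectors that are not eigenvectors of $X$ and $Y$, respectively. The numbers
$$
\alpha=\min_{a\in\mathbb R}\|Xu-au\|^2,\qquad\beta=\min_{a\in\mathbb R}\|Yv-av\|^2
$$
are then positive. For small $t>0$, consider
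$$
B=\begin{bmatrix}I+t^3X&0\\0&\kappa I-t^5Y\end{bmatrix},\qquad r_0=[\,t^2u;\,v\,]. \tag{11}
$$
The spectrum of $B$ lies in $(1,\kappa)$.

**Proposition 4.2.** *Let $\chi=(\alpha+\kappa^2\beta)/(\alpha+\kappa\beta)$. For the problems (11), the following statements hold as $t\to0$.*

1. *If $m=1$, then $\sup_{j\ge0}\rho_j=O(t)$.*
2. *Uniformly in $m\ge2$ and $j\ge3$,*
$$
\rho_j^2\ge1-\frac{\kappa}{\chi(1+\kappa-\chi)}-o(1).
$$

*Proof.* Each cluster contains at least two of the nodes $\lambda_i$, so $d\ge4$. If $S$ contains $p$ nodes of the lower cluster and $q$ nodes of the upper one, then $w_S$ is of exact order
$$
t^{\,4p+3p(p-1)+5q(q-1)}.
$$
Minimizing the exponent subject to $p+q=k$ gives the dominant terms in (10):

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| dominant $(p,q)$ | $(0,1)$ | $(1,1)$ | $(2,1)$ and $(1,2)$ | $(2,2)$ |
| order of $\Delta_k$ | $1$ | $t^4$ | $t^{14}$ | $t^{24}$ |

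Consequently $T_{01}^2$ and $T_{12}^2$ have exact orders $t^4$ and $t^6$. The diagonal entries of $T$ lie in $[1,\kappa]$, so $g_1$ and $g_2$ have these orders too.

For the first statement, $V_0$ and $\Phi_0$ have exact order $t^4$, and $H=O(t^3)$. Proposition 4.1 gives
$$
\rho_j^2\le V_0+2H+\frac{H^2}{V_0}+\frac H2\log_2\frac1{\Phi_0}=O(t^2)\qquad(j\ge0). \tag{12}
$$

For the second statement, the table shows that
$$
\pi_2(z)\to(z-1)(z-\kappa),\qquad\pi_4(z)\to(z-1)^2(z-\kappa)^2 .
$$
Since $T_{12}\to0$ and the entries of $T$ are bounded, the characteristic polynomial of the block with indices $2,3$ tends to $(z-1)(z-\kappa)$. Thus
$$
T_{22}+T_{33}\to1+\kappa,\qquad T_{22}T_{33}-T_{23}^2\to\kappa .
$$

By Lagrange's identity, the total weights of the triples of types $(2,1)$ and $(1,2)$ are asymptotic to $K\alpha t^{14}$ and $K\kappa\beta t^{14}$, where $K=\kappa(\kappa-1)^4\|u\|^2\|v\|^2$. Their node sums tend to $2+\kappa$ and $1+2\kappa$. Subtracting $T_{00}+T_{11}\to1+\kappa$ from the trace of the leading $3\times3$ block, we find $T_{22}\to\chi\in(1,\kappa)$. Hence
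$$
g_3\to1-\frac{\kappa}{\chi(1+\kappa-\chi)}>0 .
$$
Finally $(g_1+g_2)^2/g_2=O(t^2)$, so the right-hand side of (9) has the same limit as $g_3$. ∎

**Theorem 4.3.** *Let $n\ge4$, $\kappa>1$ and $\varepsilon>0$. In the space of pairs $(B,r_0)$ with $B$ symmetric of order $n$, there is a nonempty open set on which $B$ is SPD, $\operatorname{cond}(B)<\kappa$, and*
$$
\begin{aligned}
\rho_j&<\varepsilon&&\text{for all } j\ge0,\text{ if } m=1,\\
\rho_j&>\frac{\kappa-1}{\kappa+1}-\varepsilon&&\text{for all } j\ge3,\text{ if } m\ge2 .
\end{aligned}
$$
*For almost every pair in this set, TSTMR never breaks down.*

*Proof.* Take diagonal $X$ and $Y$ with distinct positive diagonal entries, of orders at least two and of total order $n$. Let $u$ and $v$ have no zero entry, and scale $Y$ so that $\alpha=\kappa\beta$. Then $\chi=(1+\kappa)/2$, and the limit in Proposition 4.2 is $\rho_{\rm K}^2$. For small fixed $t$, the bounds (9) and (12) imply the two strict inequalities.

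For this pair $d=n$. Hence $g_1,g_2,g_3,V_0,H$ and $\Phi_0$ are continuous functions of $(B,r_0)$ nearby, and the spectrum stays in $(1,\kappa)$. The same two bounds therefore prove the inequalities in a neighborhood. The last assertion follows from Proposition 3.3 and Fubini's theorem. ∎

**Remark 4.4.** By (2), the constant $(\kappa-1)/(\kappa+1)$ cannot be increased. The index $3$ cannot be lowered either: the residuals $r_0,r_1,r_2$ do not depend on $m$, so $\rho_2$ is no larger for $m\ge2$ than for $m=1$.

Over a finite horizon, exact symmetry is not needed. At a pair without breakdown, any fixed number of half-steps depends continuously on the data. For $m=1,2$ and $j\le N$, the inequalities therefore persist under arbitrary perturbations of $A$, $\tilde M$ and $\hat M$ that are small enough in terms of $N$.

### 4.3. A family of $4\times4$ problems

In (11), the slow phase begins after the residual has already become small. In the next family it begins at a level that is independent of the condition number, and the initial residual need not be tuned.

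**Theorem 4.5.** *Let*
$$
B=\operatorname{diag}\big(1,\ 2,\ \kappa-\kappa^{-1/2},\ \kappa\big),
$$
*and let $r_0\in\mathbb R^4$ have no zero entry. There are constants $\vartheta\in(0,1)$ and $c,C,\kappa_0>0$, depending only on $r_0$, such that for $\kappa\ge\kappa_0$ TSTMR never breaks down and, for all $k\ge0$,*
$$
\begin{aligned}
\|r_{2k}\|&\le\vartheta^k\|r_0\|&&\text{for the one-dimensional method},\\
\|r_{2k}\|&\ge c\,(1-C/\kappa)^k\|r_0\|&&\text{for TSTMR}.
\end{aligned}
$$
*For $r_0=[1;1;1;1]$ one may take $\vartheta=5/6$, $c=1/5$ and $C=5$.*

*Proof.* All asymptotic statements refer to $\kappa\to\infty$. Put $\ell=\nu_1+2\nu_2$ and $\sigma=\nu_3+\nu_4$.

We first evaluate (10). We have $\Delta_1\sim\sigma\kappa$. The pairs with one small and one large node have total weight asymptotic to $\ell\sigma\kappa^3$, and the other two pairs have weight $O(\kappa)$. Hence
$$
V_0\sim\frac{\ell}{\sigma}\,\kappa,\qquad T_{00}+T_{11}\sim\kappa,\qquad\pi_2(0)\sim\frac{\nu_1+4\nu_2}{\ell}\,\kappa .
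$$
The triples omitting a large node have total weight asymptotic to $2\nu_1\nu_2\sigma\kappa^5$. Those omitting a small node have total weight asymptotic to $\ell\nu_3\nu_4\kappa^5$. The entry $T_{33}$ is the weighted mean of the omitted node, and $\operatorname{tr}T\sim2\kappa$. Therefore
$$
T_{33}\sim\theta\kappa,\qquad T_{22}\sim(1-\theta)\kappa,\qquad\theta=\frac{2\nu_1\nu_2\sigma}{2\nu_1\nu_2\sigma+\ell\nu_3\nu_4}\in(0,1).
$$

*The one-dimensional method.* For large $\kappa$ we have $H=\kappa-2$, $\bar V=O(\kappa)$ and $(\kappa-1)^2\Phi_0\sim\kappa\nu_1\nu_4/\sigma^2$. By Proposition 4.1, the number $x=V_j/\kappa$ satisfies
$$
x\le C_1+\tfrac12\log_2(C_2x),\qquad\frac{\rho_j^2}{1-\rho_j^2}\le x+1,
$$
where $C_1=\bar V/\kappa$ and $C_2=\kappa/((\kappa-1)^2\Phi_0)$ are bounded. Thus $x$ is bounded independently of $j$ and $\kappa$, and $\rho_j^2\le\vartheta$ for some $\vartheta<1$.

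For the vector of ones, $\bar V=V_0$ for large $\kappa$, so $C_1\to3/2$ and $C_2\to4$. Since $x-\frac12\log_2(4x)\ge2$ for $x\ge4$, we obtain $x<4$ and $\rho_j^2\le5/6$.

*TSTMR.* Here $d=4=2m$, so Theorem 3.1 describes the whole run and excludes a breakdown. Let $1>s_1>s_2\ge0$ be the eigenvalues of the restriction of $J^2$ to the even coordinates. They are distinct because the off-diagonal entry $\sqrt{g_1g_2}$ is nonzero. Expanding $e_0$ in the corresponding eigenvectors and using (7), we get
$$
r_{2k}=s_1^kp_1+s_2^kp_2,\qquad p_1\perp p_2 .
$$
Thus $\|r_{2k}\|\ge s_1^k\|p_1\|$, and it remains to bound $s_1$ and $\|p_1\|$ from below.

The number $g_1$ is a diagonal entry of that restriction, so $1-s_2\ge1-g_1=\pi_2(0)/(T_{00}T_{11})$. Also $(1-s_1)(1-s_2)=\det(I-J)=\det B/\det D$. Consequently,
$$
1-s_1\le\frac{\det B}{\pi_2(0)\,T_{22}T_{33}}\sim\frac{2\ell}{(\nu_1+4\nu_2)\,\theta(1-\theta)}\cdot\frac1\kappa .
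$$
For the vector of ones $\theta=4/7$, and the constant equals $49/10<5$.

Next,
$$
\frac{s_1-s_2}{1-s_2}\,p_1=\frac{r_2-s_2r_0}{1-s_2}=q(B)r_0
$$
for a polynomial $q(\lambda)=1-a\lambda+a'\lambda^2$. Hence $\|q(B)r_0\|\le\|p_1\|\le\|r_0\|$, so $q(1)$, $q(2)$ and $q(\kappa)$ are bounded. The first two bounds show that $a$ and $a'$ are bounded, and the third then gives $a'=O(1/\kappa)$. It follows that
$$
\|p_1\|^2\ge\min_{a\in\mathbb R}\big\{\nu_1(1-a)^2+\nu_2(1-2a)^2\big\}-o(1)=\frac{\nu_1\nu_2}{\nu_1+4\nu_2}-o(1).
$$
For the vector of ones the limit equals $\|r_0\|^2/20>\|r_0\|^2/25$. ∎

**Remark 4.6.** For any fixed relative tolerance below $c$, the one-dimensional method needs $O(1)$ iterations, while TSTMR needs at least of order $\kappa$. By (2), a loss of larger order is impossible.

The effect also occurs for random data. Fix a large $\kappa$, repeat each eigenvalue $N$ times, and let $r_0$ be a standard Gaussian vector. The ratios $\nu_i/\nu_1$ tend to $1$ in probability as $N\to\infty$. The explicit constants were obtained from finitely many strict inequalities between continuous functions of these ratios. Hence the bounds with $\vartheta=5/6$, $c=1/5$ and $C=5$ hold with probability tending to one.

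## 5. Conclusions

Under the transpose relation (3), the second search direction of TSTMR never produces a convergence factor better than that of the initial one-dimensional half-step. For a single splitting with an SPD preconditioned matrix, it can turn arbitrarily fast convergence into nearly the slowest convergence compatible with the condition number. Storing more differences of the same kind does not prevent this.

The cause is the choice of direction. If the previous update is used as the second direction, the same two-dimensional minimization gives the conjugate residual method in the SPD case [11].

Two questions remain open. We have not determined the typical asymptotic factor for $m=2$ on a general SPD matrix, since Theorem 3.4 requires large $m$. We have also not analyzed rounding errors, which in view of Theorem 2.3 may affect long runs.
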